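\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE\bf A Short Proof of the Dynamic Program for Finite Stochastic
Control Problems with a Distributionally Robust Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the dynamic program of Venkatesh,
Dave, Faros, and Malikopoulos, which minimizes a nominal expected cost under
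a bound on a worst-case expected penalty. The states, actions, and horizon
are finite, and strategies are deterministic. We show that the feasible
strategies form a union of Cartesian products, so that the recursion follows
by minimizing over one factor at a time. The proof covers history-dependent
strategies facing a history-dependent adversary. It also covers strategies
that carry a recursively consistent bound in their state, whether or not the
adversary has memory. An example shows that the recursion fails for
strategies that see only the time and the physical state.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A cyber-physical system (CPS) usually operates under its nominal dynamics,
yet it must remain safe when an attacker alters them. Constrained Markov
decision processes \cite{altman} express performance and safety under a
single probability model, while robust ones \cite{iyengar,nilim} optimize
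against the worst model in a given set. Venkatesh, Dave, Faros, and
Malikopoulos \cite{source} use the nominal model for the cost and the worst
model for the constraint. Their main result \cite[Theorem~1]{source} is a
dynamic programming (DP) decomposition in which the agent chooses an action
together with a penalty bound for each possible next state.

Treating the bound as a state variable is an established idea. It is used
for constrained control in \cite{chen2004,chen2007}, and it parallels the
promised continuation values of repeated games \cite{aps}. The work closest
to ours is that of Chow and Pavone \cite[Theorem~IV.1]{chow2013}, who prove
a recursion of the same form for nested risk constraints; see also
\cite{chow2015}. More recently, McMahan \cite{mcmahan} exchanges the roles
of objective and constraint and reduces the problem to an auxiliary decision
process, and Gan and Mandal \cite{gan} use a recursion on sets of achievable
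reward and cost pairs.

The proofs in \cite{source} and \cite{chow2013} follow one plan, which
\cite{chow2013} attributes to \cite{chen2004}. For one inequality, they
select an optimal strategy, truncate it, and expand its expected cost. For
the other, they select a minimizer of the recursion, attach optimal
continuations to it, and expand the expected cost again. This minimizer
ranges over a continuum. Its existence is a hypothesis of
\cite[Theorem~IV.1]{chow2013} and is taken for granted in \cite{source}.
Both proofs also need a one-step recursion for the penalty, which is built
into the definitions in \cite{chow2013} and left implicit in \cite{source}.

In this paper, we decompose the feasible set before considering the cost.
Truncating and attaching then reduce to a single membership test, and the DP
decomposition says only that a minimum over a union can be taken piece by
piece. The proof of the recursion expands the cost once, selects no
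optimizer, and needs no induction or auxiliary decision process. It derives
both the penalty recursion and the existence of a minimizer, and it invokes
no outside result. Its ingredients are familiar: strategies viewed as trees
\cite{kaelbling}, the independence of the adversary's choices on different
branches \cite{iyengar,nilim}, and the use of a continuation's own penalty
as its bound \cite{chow2013,source}. What we add is the shorter argument.

Our contributions are (1) a product decomposition of the feasible set
(Lemma~\ref{lemma:boxes}), which yields the recursion for deterministic
history-dependent strategies and attacks in a finite model
(Theorem~\ref{theorem:dp}), (2) the same conclusion, with recursive
feasibility, for the augmented-state strategies of \cite{source}
(Corollary~\ref{corollary:controller}), and (3) an example showing that
three other readings of the theorem in \cite{source} are false.

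Section~\ref{section:model} sets up the model, and
Section~\ref{section:dp} contains the proof.
Section~\ref{section:example} gives the example, and
Section~\ref{section:conclusion} concludes.

\section{Model}
\label{section:model}

The CPS has a finite state space $\cX$, a finite action space $\cU$, and a
horizon $n\in\mathbb{N}$. Its state and action at time $t$ are $X_t$ and
$U_t$. Taking action $u$ in state $x$ incurs a real cost $c(x,u)$ and a real
penalty $d(x,u)$. The terminal cost and penalty are $c_n(x)$ and $d_n(x)$,
and $d^M$ is an upper bound on $d$ and $d_n$. Nominally, the next state has
distribution $\bar P(\cdot\,|\,x,u)$. An adversary may replace it with any
member of a set of distributions $\cP(x,u)$ that contains
$\bar P(\cdot\,|\,x,u)$. This set need not be closed or convex. For
$\lambda:\cX\to\mathbb{R}$, let
\[
\rho_{x,u}(\lambda):=\sup_{p\in\cP(x,u)}\sum_{y\in\cX}p(y)\lambda(y),
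\]
which is nondecreasing in $\lambda$ for the pointwise order.

Suppose that the system starts at time $t$ in state $x$. A \emph{strategy}
selects each $U_s$, $t\le s<n$, as a function of the states observed so far.
Equivalently, it is a pair $g=(u,(g_y)_{y\in\cX})$ consisting of a first
action and a continuation for each next state. The strategies from time $t$
therefore form the finite set
\[
\cS_t=\cU\times\prod_{y\in\cX}\cS_{t+1},
\]
where $\cS_n$ contains only the empty strategy. An \emph{attack} on $g$
selects the distribution of each $X_{s+1}$ from $\cP(X_s,U_s)$, also as a
function of the states observed so far. Equivalently, it is a pair
$a=(p,(a_y)_{y\in\cX})$, where $p\in\cP(x,u)$ and $a_y$ is any attack on
$g_y$ from state $y$. We call a strategy \emph{memoryless} if its choices
depend only on $(s,X_s)$, and an attack \emph{memoryless} if its choices
depend only on $(s,X_s,U_s)$.

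The nominal cost-to-go, the penalty under an attack $a$, and the worst-case
penalty-to-go are
\begin{align*}
\cJ_t(g;x)&:=\mathbb{E}^{g}_{\bar P}
 \Big[\sum_{s=t}^{n-1}c(X_s,U_s)+c_n(X_n)\,\Big|\,x\Big],\\
D_t(g,a;x)&:=\mathbb{E}^{g}_{a}
 \Big[\sum_{s=t}^{n-1}d(X_s,U_s)+d_n(X_n)\,\Big|\,x\Big],\\
\cL_t(g;x)&:=\sup_a D_t(g,a;x).
\end{align*}
All three are bounded because $\cX$, $\cU$, and $n$ are finite.

\begin{problem}\label{problem:main}
Given $x_0\in\cX$ and a bound $l_0\in\mathbb{R}$ that some strategy meets,
minimize $\cJ_0(g;x_0)$ over $g\in\cS_0$ subject to $\cL_0(g;x_0)\le l_0$.
\end{problem}

\begin{remark}
The formulation in \cite{source} begins with memoryless strategies. Before
the theorem is stated, the state is enlarged by a running bound on which the
actions may depend. We first work with all history-dependent strategies, as
in \cite{chow2013}. Corollary~\ref{corollary:controller} then gives the
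theorem for the enlarged-state strategies, with or without memory for the
adversary.
\end{remark}

\section{Dynamic Programming Decomposition}
\label{section:dp}

In this section, we describe the feasible strategies and then minimize the
cost over them. Each step uses the fact that separate variables can be
optimized separately. For weights $p(y)\ge0$ and bounded real functions
$f_y$ on nonempty sets $Z_y$,
\begin{equation}\label{eq:separate}
\inf_{z\in\prod_y Z_y}\sum_{y\in\cX}p(y)f_y(z_y)
=\sum_{y\in\cX}p(y)\inf_{Z_y}f_y,
\end{equation}
and likewise for suprema. Indeed, the right side is a lower bound term by
term, and it is approached by taking each $f_y(z_y)$ close to its infimum.

\subsection{Feasible bounds and feasible strategies}

We use the feasible bounds and bound functions of
\cite[Eqs.~(6) and (7)]{source}, except that we allow every feasible bound
at $t=0$ as well.

\begin{definition}\label{def:sets}
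The strategies that meet the bound $l$ from state $x$ at time $t$ form the
set
\[
\cS_t(x,l):=\{g\in\cS_t\mid\cL_t(g;x)\le l\}.
\]
The \emph{feasible bounds} are
$\Lambda_t(x):=\{l\in\mathbb{R}\mid\cS_t(x,l)\ne\emptyset\}$ for $t<n$, and
$\Lambda_n(x):=[d_n(x),d^M]$. For $t<n$, the set $F_t(x,u,l)$ of
\emph{recursively consistent bound functions} consists of all
$\lambda\in\prod_y\Lambda_{t+1}(y)$ such that
\[
d(x,u)+\rho_{x,u}(\lambda)\le l.
\]
\end{definition}

To an action $u$ and a function $\lambda\in F_t(x,u,l)$, we associate the
\emph{box}
\[
B_t(u,\lambda):=\{u\}\times\prod_{y\in\cX}\cS_{t+1}(y,\lambda(y))
\subseteq\cS_t.
\]
It is nonempty because every $\lambda(y)$ is a feasible bound.

\begin{lemma}\label{lemma:boxes}
For all $t<n$, $x\in\cX$, and $l\in\mathbb{R}$,
\begin{equation}\label{eq:boxes}
\cS_t(x,l)=\bigcup_{u\in\cU,\ \lambda\in F_t(x,u,l)}B_t(u,\lambda).
\end{equation}
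\end{lemma}

\begin{proof}
Let $g=(u,(g_y)_y)\in\cS_t$, and put
$\mu(y):=\cL_{t+1}(g_y;y)$, which lies in $\Lambda_{t+1}(y)$. For an attack
$a=(p,(a_y)_y)$, conditioning on the next state gives
\[
D_t(g,a;x)=d(x,u)+\sum_y p(y)D_{t+1}(g_y,a_y;y).
\]
Taking the supremum over $(a_y)_y$ by \eqref{eq:separate}, and then over
$p$, we get
\begin{equation}\label{eq:penalty}
\cL_t(g;x)=d(x,u)+\rho_{x,u}(\mu).
\end{equation}
Thus $g\in\cS_t(x,l)$ if and only if $\mu\in F_t(x,u,l)$. Since $\rho_{x,u}$
is nondecreasing, this holds if and only if $\mu\le\lambda$ for some
$\lambda\in F_t(x,u,l)$. Finally, $\mu\le\lambda$ means exactly that
$g\in B_t(u,\lambda)$.
\end{proof}

\subsection{The dynamic program}

For $l\in\Lambda_t(x)$, the optimal value function is
\begin{equation}\label{eq:value}
V_t(x,l):=\min_{g\in\cS_t(x,l)}\cJ_t(g;x).
\end{equation}
In particular, $V_n(x,l)=c_n(x)$. In \cite{source}, infeasible strategies
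are excluded by charging them a large constant $\kappa$. Any $\kappa$ that
exceeds all costs-to-go gives \eqref{eq:value}.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{theorem:dp}
In the model of Section~\ref{section:model}, for all $t<n$, $x\in\cX$, and
$l\in\Lambda_t(x)$,
\begin{multline}\label{eq:dp}
V_t(x,l)=\min_{u\in\cU,\ \lambda\in F_t(x,u,l)}\Big\{c(x,u)\\
+\sum_y\bar P(y\,|\,x,u)\,V_{t+1}(y,\lambda(y))\Big\},
\end{multline}
and the minimum is attained.
\end{theorem}

\begin{proof}
For $g=(u,(g_y)_y)$, conditioning on the next state gives
\begin{equation}\label{eq:cost}
\cJ_t(g;x)=c(x,u)+\sum_y\bar P(y\,|\,x,u)\,\cJ_{t+1}(g_y;y).
\end{equation}
By \eqref{eq:separate}, the minimum of \eqref{eq:cost} over the box
$B_t(u,\lambda)$ is the expression in braces in \eqref{eq:dp}. By
\eqref{eq:boxes}, the union of the boxes is the finite nonempty set
$\cS_t(x,l)$. Hence the least of these minima exists and equals $V_t(x,l)$.
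\end{proof}

This completes the proof of the recursion. We now pass to the strategies of
\cite[Section~III-B]{source}, which remember only a bound. A
\emph{controller} assigns to every $(t,x,l)$ with $t<n$ and
$l\in\Lambda_t(x)$ a pair $(u,\lambda)$ with $\lambda\in F_t(x,u,l)$. Such a
pair always exists, by \eqref{eq:boxes}. The controller applies $u$,
observes the next state $y$, and continues with the feasible bound
$\lambda(y)$. Started from $(t,x,l)$, it therefore generates the strategy
\[
g^{t,x,l}:=\big(u,(g^{t+1,y,\lambda(y)})_y\big),
\]
where $g^{n,x,l}$ is the empty strategy.

\begin{corollary}\label{corollary:controller}
Let $l\in\Lambda_t(x)$. Every controller satisfies
$\cL_t(g^{t,x,l};x)\le l$, and a controller that always selects a minimizer
in \eqref{eq:dp} satisfies $\cJ_t(g^{t,x,l};x)=V_t(x,l)$. Consequently,
$V_t(x,l)$ is also the optimal constrained cost among controllers started
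from $(t,x,l)$, whether the constraint is imposed against all attacks or
only against memoryless ones.
\end{corollary}

\begin{proof}
The first two claims hold at time $n$. If the first holds at time $t+1$,
then $g^{t,x,l}\in B_t(u,\lambda)\subseteq\cS_t(x,l)$. If the second holds at
time $t+1$, then \eqref{eq:cost} and \eqref{eq:dp} give it at time $t$.
Thus every controller meets the constraint for either class of attacks, none
costs less than $V_t(x,l)$, and one costs exactly $V_t(x,l)$.
\end{proof}

In particular, a minimizing controller started from $(0,x_0,l_0)$ solves
Problem~\ref{problem:main}. The proofs above do not need a formula for
$\Lambda_t(x)$. Appendix~A provides one, and confirms that these sets are
the same if they are defined with memoryless strategies or attacks.

\begin{remark}\label{remark:cap}
We used only two properties of $\Lambda_{t+1}(y)$: each of its elements is
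met by some strategy, and it contains $\cL_{t+1}(g;y)$ for every
$g\in\cS_{t+1}$. It may therefore be cut off at $(n-t)d^M$. It may even be
reduced to the finite set of attained penalties, in the spirit of
\cite{mcmahan}. The additional cutoff at $l_0$ suggested in
\cite[Section~III-A]{source} can change the value, as we show next.
\end{remark}

\section{Numerical Example}
\label{section:example}

In this section, we use a small example to explain our reading of the
theorem. Let $n=4$ and $\cU=\{0,1\}$. Regardless of the actions, the system
moves along
\[
\text{start}\to
\begin{Bmatrix}\text{left}\\ \text{right}\end{Bmatrix}
\to\text{join}\to
\begin{Bmatrix}\text{gate}\\ \text{trap}\end{Bmatrix}
\to\text{end},
\]
and the last state is absorbing. The left and right routes each have
probability $1/2$. From the join, the system nominally moves to the gate.
The adversary's only power is to send it to the trap instead. All costs and
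penalties are zero except
\begin{gather*}
c(\text{gate},u)=2(1-u),\\
d(\text{gate},u)=4u,\qquad d(\text{trap},u)=2.
\end{gather*}
Let $k$ be the number of routes after which a strategy plays $u=1$ at the
gate. Its cost is $2-k$. Its worst-case penalty is $2+k$ against all attacks
and $\max\{2,2k\}$ against memoryless attacks:
\begin{center}
\begin{tabular}{l|ccc}
 & $k=0$ & $k=1$ & $k=2$\\ \hline
Cost & 2 & 1 & 0\\
Penalty, all attacks & 2 & 3 & 4\\
Penalty, memoryless attacks & 2 & 2 & 4
\end{tabular}
\end{center}
By Theorem~\ref{theorem:dp}, the recursion returns $2$ for $l_0=2$ and $1$
for $l_0=3$. In the latter case, it assigns the bounds $4$ and $2$ to the
two routes. By Appendix~A, these outputs do not depend on whether the
feasible bounds are defined with memory. We compare them with three variants.

In the first, the agent is memoryless, so $k\in\{0,2\}$. For $l_0=3$, the
optimal cost is $2$ against either class of attacks, whereas the recursion
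returns $1$. Similar effects of memory are known for vector-valued and
constrained problems \cite{mifrani,gan}, and an example in \cite{gan} also
uses two merging routes.

In the second, the agent may use any history-dependent strategy, but the
adversary is memoryless. For $l_0=2$, the optimal cost is $1$, whereas the
recursion returns $2$.

In the third, the bounds at times $t<n$ are cut off at $l_0$. For $l_0=3$,
this forbids $u=1$ at the gate, so the recursion returns $2$ although the
optimal cost is $1$. The cutoff does not repair the first variant either. If
we add a penalty of $1$ at the start and take $l_0=4$, the recursion with
the cutoff returns $1$, while the best feasible memoryless strategy costs
$2$.

\section{Conclusion}
\label{section:conclusion}

In this paper, we derived the DP decomposition of \cite{source} for finite
models and deterministic strategies from one identity: the feasible set is a
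union of boxes indexed by actions and bound functions. The same identity
gives attainment of the minimum and recursive feasibility. The resulting
controller is optimal among all deterministic strategies when the adversary
observes the history. Against a memoryless adversary, it remains feasible
and optimal among controllers, but other strategies can cost less.

\section*{Appendix A - The Feasible Bounds}

We check that Definition~\ref{def:sets} gives the same feasible bounds when
the strategies, the attacks, or both are required to be memoryless. This is
the standard robust DP argument \cite{iyengar,nilim}, and it recovers
\cite[Lemma~1]{source}. Set $m_n:=d_n$ and
\[
m_t(x):=\min_{u\in\cU}\big\{d(x,u)+\rho_{x,u}(m_{t+1})\big\}.
\]
By \eqref{eq:penalty} and backward induction, a memoryless strategy $g$ that
always takes a minimizing action has $\cL_t(g;x)=m_t(x)$.

Conversely, fix $\varepsilon>0$. For each time $s<n$, state $x$, and action
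$u$, choose $p\in\cP(x,u)$ with
\[
d(x,u)+\sum_y p(y)m_{s+1}(y)\ge m_s(x)-\varepsilon.
\]
These choices define a memoryless attack, under which every strategy
satisfies
\[
\mathbb{E}[d(X_s,U_s)]\ge
\mathbb{E}[m_s(X_s)-m_{s+1}(X_{s+1})]-\varepsilon.
\]
Summing over $s=t,\dots,n-1$ and adding $\mathbb{E}[d_n(X_n)]$ shows that
the expected total penalty from $X_t=x$ is at least $m_t(x)-n\varepsilon$.
Since $\varepsilon$ is arbitrary, $\Lambda_t(x)=[m_t(x),\infty)$ for all
$t<n$ under each of these definitions.

\end{document}
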